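# Per-Iteration Communication of Stationary Distributed Optimization in Multi-Cluster Networks: A Spanning Tree Plus Half a Held–Karp Tour

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how many real numbers must be exchanged per iteration when clusters of agents choose decisions in $\mathbb R^M$ under $B$ affine coupling constraints. We consider deterministic, time-invariant methods with semialgebraic updates that have a fixed point and are optimal at every fixed point. The cluster-based dual proximal gradient algorithm of Wang and Hu is such a method.

For a weighted graph, let $\rho$ be its minimum spanning tree weight plus half its Held–Karp value. Suppose that each cluster has one gateway and each cluster's block of the coupling matrix has full row rank. For a fixed network, we prove that the least weighted traffic is $M\sum_i\rho(G_i)+B\rho(G_0)$, up to an additive $O(\log 2M)$. Here $G_i$ are the cluster graphs and $G_0$ is the graph of clusters. A greedy dual proximal gradient algorithm attains this value and converges at rate $O(1/T)$ from every initial state. For methods that are piecewise affine on quadratic costs, the optimum is instead given by doubled spanning trees. We also give bounds for networks with several gateways per cluster.

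## I. Introduction

### A. Background and Motivation

Wang and Hu [1] study a network in which the agents of each cluster must agree on a decision, while affine constraints tie the clusters together. Their cluster-based dual proximal gradient (CDPG) algorithm repeats one fixed update, may be started anywhere, and has no steady-state bias. Its complexity is found in [1, Sec. IV-D] by multiplying the number of iterations by the dimension handled in each. That dimension is large: a link inside a cluster of $n_i$ agents carries at least $2n_iM+2B$ real numbers per iteration.

We ask how far this traffic can be reduced while those three properties are kept. For one cluster of $n$ agents, the natural candidate sends prices one way and quantities the other along a spanning tree, which takes $2(n-1)M$ numbers. The classical two-party argument shows that $2M$ numbers must cross every cut, which on a ring gives only $nM$.

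Neither value is the answer. On a ring the optimum is $(3n/2-1)M+O(\log 2M)$, and a similar formula holds on every weighted graph.

### B. Literature Review

Optimal numbers of communication rounds are known for smooth problems with coupling constraints [2], and related bounds cover mixed affine constraints [3]. These results count exchanges of whole vectors. Scalar messages are possible when a shared random seed changes the transmitted direction over time [4]. For time-invariant splitting methods, Ryu [5] and Malitsky and Tam [6] determine the least dimension of the *state*. We adopt their requirement that fixed points encode solutions, but we count messages and allow nonlinear updates.

The dimension of equilibrium messages was studied by Hurwicz [7] and by Mount and Reiter [8], who established the minimality of price mechanisms. Abelson [9] used ranks of differentials to bound real-valued communication. The closest earlier model is that of Marschak and Reichelstein [10], who consider individually addressed messages and the efficiency of hierarchies in resource allocation.

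For testing equality of bit strings, Alon, Efremenko and Sudakov [11] showed that nonlinear protocols can beat spanning trees. Vrana and Christandl [12] solved a related problem in entanglement theory using orthogonal representations [13]. Our consensus test is a real-valued form of their construction. We also use the polymatroid greedy algorithm [14], duality for linear systems on graphs in the spirit of [15], the dual proximal gradient method [16], and the Gauss–Southwell rule of [17].

This paper contributes the following, for the methods defined in Section III-C.

- **A lower bound for nonlinear methods.** The cost of checking agreement and the cost of checking that gradients balance must be added, even if the messages mix the two tasks (Theorem 1).
- **A larger bound for conventional methods.** Piecewise affine methods, including CDPG, need doubled spanning trees. So do differentiable methods whose error bound is proportional to the initial distance (Theorem 2).
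- **A matching algorithm.** It uses the oracles of [1] and has a last-iterate rate $O(1/T)$ (Theorem 3). It meets the first bound up to a logarithmic term when clusters have single gateways and full-row-rank coupling blocks. Corollary 1 gives further tight cases.

Section II collects the tools, and Section III defines the model. Section IV states the results, Section V evaluates them for a commodity market, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

For a vertex set $S$, $\delta(S)$ is the set of edges with exactly one end in $S$. For a family $(d_e)$ and an index set $F$, write $d(F)=\sum_{e\in F}d_e$. The restriction of a vector $x$ to the coordinates $I$ is $x[I]$. The Fenchel conjugate of $\psi$ is $\psi^\diamond$, and
$$\mathrm{prox}^c_\psi[x]=\arg\min_y\Big\{\psi(y)+\tfrac1{2c}\|y-x\|^2\Big\}.$$

### B. Spanning Trees and the Held–Karp Value

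Let $H$ be a connected loopless multigraph with weights $w_e\ge0$. Let $\mathrm{mst}(H)$ be its minimum spanning tree weight, and put
$$\mathrm{hk}(H)=\min\{w^\top\zeta:\ \zeta\ge0,\ \zeta(\delta(S))\ge2\ \text{ for all nonempty proper }S\},$$
$$\rho(H)=\mathrm{mst}(H)+\tfrac12\mathrm{hk}(H).$$
The number $\mathrm{hk}(H)$ is the Held–Karp bound for the traveling salesman problem in the shortest-path metric [18]. The number $\rho(H)$ is Wolsey's bound on the Christofides tour [19]. Always $\rho(H)\le2\,\mathrm{mst}(H)$. A Hamiltonian graph with $n$ vertices and unit weights has $\rho=3n/2-1$.

Now partition the vertices of $H$ into groups $P_1,\dots,P_J$. Put $F_\theta=\{e:w_e>\theta\}$, and let $c_j(\theta)$ count the components of $H-F_\theta$ that meet $P_j$. Let $\nu(S)$ count the groups *split* by $S$, meaning that they meet both $S$ and its complement. Define
$$\tau=\int_0^\infty\sum_j(c_j(\theta)-1)\,d\theta,\qquad
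\kappa=\min\{w^\top\zeta:\ \zeta\ge0,\ \zeta(\delta(S))\ge\nu(S)\ \ \forall S\}.\tag{1}$$
With a single group, $\kappa=\mathrm{hk}(H)/2$, and Kruskal's algorithm gives $\tau=\mathrm{mst}(H)$.

### C. Semialgebraic Maps

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. Such maps may be discontinuous, and they include all finite programs that use arithmetic, roots and comparisons.

**Lemma 1** ([20]). Projections of semialgebraic sets are semialgebraic. If the projection of a semialgebraic set contains a nonempty open box, then it has a $C^1$ section over some nonempty open subset of that box.

### D. Orthogonal Representations

**Lemma 2** (Lovász, Saks and Schrijver [13]). Let a graph with $\ell>\lambda$ vertices be $\lambda$-vertex-connected. Its vertices can be assigned vectors in $\mathbb R^{\ell-\lambda}$ so that distinct nonadjacent vertices receive orthogonal vectors, and any $\ell-\lambda$ of the vectors are linearly independent.

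## III. Problem Formulation

### A. Network Model

The network is an undirected graph $G$ on $n$ agents, partitioned into clusters $V_1,\dots,V_N$ of sizes $n_i$. Cluster $i$ induces the graph $G_i=(V_i,E_i)$. Contracting the clusters gives a multigraph $G_0$, whose edge set $E_0$ consists of the links between clusters. An agent incident to $E_0$ is a *gateway*. Sending one real number over link $e$, in either direction, costs $w_e\ge0$.

### B. The Optimization Problem

As in [1], the problem is
$$\text{(P)}\qquad\min_{x_1,\dots,x_N\in\mathbb R^M}\ \sum_{i=1}^N\sum_{v\in V_i}\big(f_v(x_i)+g_v(x_i)\big)\quad\text{subject to}\quad Ax=\sum_iA_ix_i\le b,$$
where $b\in\mathbb R^B$. Only agent $v$ has access to $f_v$ and $g_v$.

**Assumption 1.** The graphs $G,G_1,\dots,G_N$ are connected.

**Assumption 2.** All $f_v$ and $g_v$ are proper, closed and convex. Every $f_v$ is strongly convex, with modulus at least $1$ after a common scaling.

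**Assumption 3.** Some $\breve x$ satisfies $A\breve x\le b$ and $\breve x_i\in\operatorname{relint}\operatorname{dom}f_v\cap\operatorname{relint}\operatorname{dom}g_v$ for all $i$ and $v\in V_i$.

Assumption 3 is slightly stronger than its counterpart in [1], and it guarantees that multipliers exist. The unique solution of (P) is denoted by $x^*$.

### C. Stationary Methods

**Definition 1.** A *stationary method* is a deterministic program that may depend on the weighted network, $M$, $A$ and $b$. Agent $v$ keeps a state $s_v$ in a Euclidean space of any finite dimension. Every iteration executes the same finite list of steps. In each step, one agent does one of the following:

- evaluates a semialgebraic function of its state and of what it has obtained during this iteration;
- calls $\nabla f_v^\diamond$, or a proximal mapping of $f_v$ or $g_v$;
- sends one real number to one neighbor.

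At the end of the iteration, each agent sets its new state and an output $y_v\in\mathbb R^M$.

The method is *exact* if every instance satisfying Assumptions 1–3 has a fixed point, and every fixed point has $y_v=x_i^*$ for all $i$ and $v\in V_i$.

Let $d_e$ be the number of reals sent over $e$ in one iteration. The costs are
$$\mathcal C_i=\sum_{e\in E_i}w_ed_e\quad(0\le i\le N),\qquad\mathcal C=\sum_{i=0}^N\mathcal C_i.$$

**Remark 1.** If the outputs converge to the solution from every initial state, then every fixed point is correct. Periodic methods are covered by treating one period as an iteration. Randomized methods, and methods that need a special initialization, are not covered. Some restriction such as semialgebraicity is necessary, since otherwise a vector could be encoded in the digits of one number.

The lower bounds use only the *quadratic instances*
$$f_v(x)=\tfrac12\|x-a_v\|^2,\qquad g_v=0,\qquad a=(a_v)\in\mathbb R^{nM}.\tag{2}$$

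**Definition 2.** An exact stationary method is *regular* if, on the instances (2), it satisfies one of the following conditions. Each operation is viewed as a function of its inputs and $a_v$.

- **(R1)** Every operation is piecewise affine: its graph is a finite union of relatively open polyhedra.
- **(R2)** Every operation is $C^1$. Moreover, each fixed point $s^*$, with output $y^*$, admits a sequence $\epsilon_T\to0$ such that $\|\frac1T\sum_{t<T}y^t-y^*\|\le\epsilon_T\|s^0-s^*\|$ for all $s^0$ near $s^*$.

**Remark 2.** Store each edge multiplier of CDPG at one end of its edge. The fixed points of CDPG are then the saddle points considered in [1], and (R1) holds. Thus CDPG is regular.

## IV. Main Result

### A. Lower Bounds

In the next two theorems, $\tau$ and $\kappa$ are given by (1) for the graph $G$, with the clusters as groups.

**Theorem 1.** Under Assumption 1, every exact stationary method satisfies the following.

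(a) If every $A_i$ has rank $B$, then $\mathcal C_0\ge B\rho(G_0)$.

(b) If $Ax<b$ has a solution, then $\mathcal C\ge M(\tau+\kappa)$.

**Theorem 2.** For a regular method, the conclusions of Theorem 1 strengthen to $\mathcal C_0\ge2B\,\mathrm{mst}(G_0)$ in case (a). In case (b), one also has $\mathcal C\ge2M\tau$.

The proofs are in Appendices A–C.

### B. Dual Problem

Fix minimum spanning trees $\mathcal T_i$ of $G_i$ for $0\le i\le N$. Root $\mathcal T_0$ at cluster 1. For $i\ge1$, root $\mathcal T_i$ at an agent $v_i$, chosen to be a gateway if one exists. Write $\pi(v)$ for the parent of a nonroot agent $v$.

Each nonroot agent has a variable $u_v\in\mathbb R^M$, and every agent has a variable $\mu_v\in\mathbb R^M$. Given $\phi\in\mathbb R^B$, define
$$u_{v_i}=-A_i^\top\phi,\qquad p_v=u_v-\sum_{v':\,\pi(v')=v}u_{v'}-\mu_v.\tag{3}$$
Then $\sum_{v\in V_i}(p_v+\mu_v)=-A_i^\top\phi$. With $z=(u,\mu,\phi)$, a dual of (P) is to minimize $\Phi=P+Q$, where
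$$P(z)=\sum_vf_v^\diamond(p_v)+b^\top\phi,\qquad Q(z)=\sum_vg_v^\diamond(\mu_v)+\mathbb I_{\{\phi\ge0\}}.$$
Writing $y_v=\nabla f_v^\diamond(p_v)$, we have
$$\nabla_{u_v}P=y_v-y_{\pi(v)},\qquad\nabla_{\mu_v}P=-y_v,\qquad\nabla_\phi P=b-\sum_iA_iy_{v_i}.\tag{4}$$
The gradient is $L$-Lipschitz, where $L$ is the squared norm of the linear map $z\mapsto(p_v)$.

**Lemma 3.** Under Assumptions 1–3, $\Phi$ attains its minimum $\Phi^*$. The distance to the set of minimizers is bounded on every sublevel set, and
$$\tfrac12\sum_i\sum_{v\in V_i}\|y_v-x_i^*\|^2\le\Phi(z)-\Phi^*.\tag{5}$$

The proof is in Appendix D.

### C. Distributed Optimization Algorithm Development

A full proximal gradient step sends $u_v$ up each tree edge and $y_{\pi(v)}$ down. We replace the second transmission by a cheaper procedure, which finds a block of coordinates where the agents disagree substantially.

**Lemma 4.** Let $H$ be a connected weighted multigraph with a rooted spanning tree $\mathcal T$. There are constants $C$ and $\eta\in(0,1]$ with the following property for all integers $K,k\ge1$.

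The coordinates of $\mathbb R^K$ can be partitioned into at most $k$ blocks, each of size at most $K/k+C$. Suppose that each vertex $v$ holds $x_v\in\mathbb R^K$, and put
$$D_I=\sum_{\{v,v'\}\in\mathcal T}\|(x_v-x_{v'})[I]\|^2.$$
A semialgebraic protocol SELECT, of cost at most $\frac K2\mathrm{hk}(H)+C\log2K$, announces to all vertices a block $I$ such that
$$D_I\ge\frac\eta k\sum_{I'}D_{I'}.\tag{6}$$
It also tells the root whether all the $x_v$ are equal.

The proof is in Appendix E. The following example shows the mechanism.

**Example 1.** On a ring of $n\ge3$ agents holding $x_j\in\mathbb R^2$, let $r_j=(\cos\frac{j\pi}n,\sin\frac{j\pi}n)$. Agent $j$ sends the single number $m_j=\langle r_j,x_j\rangle$ to its successor. With $m_0=-m_n$, it can then compute
$$q_j=\cos(\pi/n)\,m_j^2-m_{j-1}m_j+(m_{j-1}-\langle r_{j-1},x_j\rangle)^2.$$
Summed over $j$, the first two terms give a quadratic form with eigenvalues $\cos\frac\pi n-\cos\frac{(2l+1)\pi}n\ge0$. Its kernel is $\{(\langle r_j,x\rangle)_j:x\in\mathbb R^2\}$. Hence $\sum_jq_j\ge0$, with equality exactly at consensus.

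For longer vectors, each agent adds its values $q_j$ over all pairs of coordinates before the global sum is formed. Agreement is thus tested with half a vector per link and one scalar sum.

In the algorithm, root $v_i$ stores a copy $\phi_i$ of $\phi$ and acts for its cluster in $G_0$. If a cluster has several gateways, their messages are relayed to and from $v_i$ along $\mathcal T_i$. Ties are broken by the smallest index.

**Algorithm 1** (greedy dual proximal gradient; parameters $k\ge1$ and $0<c\le1/L$). From an arbitrary state, repeat the following.

1. Each root replaces $\phi_i$ by its positive part. Each nonroot agent sends $u_v$ to its parent.
2. Each agent computes $p_v$ from (3), with $\phi_i$ in place of $\phi$, and outputs $y_v=\nabla f_v^\diamond(p_v)$. It then sets $\mu_v\leftarrow\mathrm{prox}^c_{g_v^\diamond}[\mu_v+cy_v]$.
3. Each cluster with $n_i\ge2$ runs SELECT on $(y_v)$ and obtains a block $I$. Parents send this block of their outputs to their children, who set $u_v[I]\leftarrow u_v[I]-c\,(y_v-y_{\pi(v)})[I]$.
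4. The sum $\sum_iA_iy_{v_i}$ is accumulated along $\mathcal T_0$. The clusters run SELECT on $(\phi_i)$ in $G_0$ and obtain a block $I$.
5. If the copies $\phi_i$ differ, cluster 1 broadcasts $I$ and $\phi_1[I]$ along $\mathcal T_0$. Otherwise it computes $\phi^+=[\phi-c\nabla_\phi P]_+$, chooses a new block $I$ minimizing
$$\langle\nabla_\phi P[I],(\phi^+-\phi)[I]\rangle+\tfrac1{2c}\|(\phi^+-\phi)[I]\|^2,$$
and broadcasts $I$ and $\phi^+[I]$. In both cases, every root overwrites $\phi_i[I]$ with the broadcast values.

By Moreau's decomposition, the update of $\mu_v$ needs one proximal mapping of $g_v$.

### D. Convergence Analysis

**Theorem 3.** Let Assumptions 1–3 hold. There are constants $C$ and $\eta\in(0,1]$, depending only on the weighted network, such that Algorithm 1 is an exact stationary method with
$$\mathcal C_0\le B\rho(G_0)+C(B/k+\log2B),$$
$$\mathcal C_i\le M\rho(G_i)+C(M/k+\log2M)+CB\chi_i\qquad(i\ge1).$$
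Here $\chi_i=1$ if cluster $i$ has more than one gateway, and $\chi_i=0$ otherwise.

From every initial state, the copies $\phi_i$ agree after $k$ iterations, and for all $T\ge1$,
$$\tfrac12\sum_i\sum_{v\in V_i}\|y_v^{k+T}-x_i^*\|^2\le\Phi(z^{k+T})-\Phi^*\le\frac{2kR^2}{\eta cT}.\tag{7}$$
The finite constant $R^2$ is the larger of $c(\Phi(z^k)-\Phi^*)$ and $\sup\{\operatorname{dist}(z,\arg\min\Phi)^2:\Phi(z)\le\Phi(z^k)\}$.

The proof is in Appendix F.

**Remark 3.** Suppose instead that only cluster 1 stores $\phi$, broadcasts it in every iteration, and all blocks are updated. This is the ordinary dual proximal gradient method on the trees. It satisfies (R1), and the proof of Theorem 3 shows that it is exact. Its costs are $\mathcal C_0=2B\,\mathrm{mst}(G_0)$ and $\mathcal C_i\le2M\,\mathrm{mst}(G_i)+CB\chi_i$.

### E. Communication Complexity

Let $\mathcal C^*$ be the infimum of $\mathcal C$ over exact stationary methods, and let $\mathcal C^*_{\rm reg}$ be the infimum over regular ones. The constants hidden below depend only on the weighted network.

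**Corollary 1.** Let Assumption 1 hold.

(i) If every cluster has at most one gateway and every $A_i$ has rank $B$, then
$$\mathcal C^*=M\sum_{i\ge1}\rho(G_i)+B\rho(G_0)+O(\log2M),$$
$$\mathcal C^*_{\rm reg}=2M\sum_{i\ge1}\mathrm{mst}(G_i)+2B\,\mathrm{mst}(G_0).$$

(ii) Allow any number of gateways, and let $Ax<b$ be solvable. Suppose that either all weights equal $1$ and all clusters are Hamiltonian, or every link between clusters $i$ and $j$ has weight at least $\rho(G_i)+\rho(G_j)$. Then
$$\mathcal C^*=M\sum_{i\ge1}\rho(G_i)+O(B+\log2M),\qquad\mathcal C^*_{\rm reg}=2M\sum_{i\ge1}\mathrm{mst}(G_i)+O(B).$$

(iii) On every network, if every $A_i$ has rank $B$, the least value of $\mathcal C_0$ is $B\rho(G_0)+O(\log2B)$. Among regular methods it is $2B\,\mathrm{mst}(G_0)$.

The proof is in Appendix G.

**Remark 4.** These results concern one iteration. The bound (7) grows with $k$, and we do not claim that Algorithm 1 lowers the total traffic needed for a given accuracy. For small $M$, the additive term can exceed the saving.

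## V. Application to a Commodity Market

Extend the market of [1, Sec. V-A] to $M$ commodities, so that $B=M$ and each $A_i$ is the identity. Take ten regions, each a ring of ten machines with one gateway. Join the gateways in a ring, and give every link weight $1$. Corollary 1(i) yields the following comparison.

| Method or bound | Reals per iteration |
|---|---|
| CDPG [1] | at least $2220M$ |
| Best regular method | $198M$ |
| Best exact stationary method | $154M+O(\log2M)$ |
| Two-party cut bound on each of the eleven rings | $110M$ |

Most of CDPG's traffic can therefore be removed by conventional means. A further $2/9$ of the remainder can be removed as $M\to\infty$, but only by a method that is not regular.

## VI. Conclusion

For single gateways and full-row-rank coupling blocks, we determined the least per-iteration traffic of exact stationary methods up to a logarithmic term. At each of the two levels, a coordinate costs a spanning tree plus half a Held–Karp tour, whereas regular methods pay for two spanning trees. The optimum for general weights with several gateways, and for general coupling matrices, is not determined here.

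## Appendix

### A. The Hard Instances

**Fixed points are described locally.** On the instances (2), let $m_e\in\mathbb R^{d_e}$ list the messages on link $e$ in one iteration. Let $U_v$ be the set of tuples $(a_v,y_v,(m_e)_{e\ni v})$ for which some state $s_v$ has the following property. Started in $s_v$ and given the listed incoming messages, agent $v$ sends the listed outgoing messages, outputs $y_v$, and returns to $s_v$.

By Lemma 1, $U_v$ is semialgebraic. Induction over the steps of an iteration shows that $(a,y,m)$ comes from a fixed point if and only if its restriction to each agent $v$ lies in $U_v$. Call such an $(a,y,m)$ a *fixed triple*.

If two fixed triples have the same messages on $\delta(S)$, they can be spliced. Taking the first on $S$ and the second outside $S$ gives another fixed triple.

**A common setting.** For each of the cases (a) and (b), we specify a multigraph $H$, its groups, and a dimension $K$. We also specify vectors $\xi_v,\beta_v\in\mathbb R^K$ that are affine functions of the data and outputs held at vertex $v$ of $H$.

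- In case (b), take $H=G$ with the clusters as groups. Set $K=M$, $\xi_v=y_v$ and $\beta_v=a_v-y_v$.
- In case (a), take $H=G_0$ with a single group. Set $K=B$ and
$$\xi_i=(A_iA_i^\top)^{-1}A_i\sum_{v\in V_i}(a_v-y_v),\qquad\beta_i=A_iy_{v_i}-b/N.$$

Let $\mathcal L$ be the linear space of families $(\xi,\beta)$ such that, on every group, $\xi$ is constant and $\beta$ sums to zero.

**Lemma 5.** In either case there is an open box $O\subset\mathbb R^{nM}$ on which $x^*$ is affine in $a$. With optimal outputs, the map $a\mapsto(\xi,\beta)$ is affine on $O$, takes values in $\mathcal L$, and has a linear part that maps onto $\mathcal L$.

*Proof.* In case (b), choose $x^0$ with $Ax^0<b$, and take a small box around the point $a_v=x_i^0$, $v\in V_i$. There $x_i^*$ is the average of the $a_v$ over $V_i$. The linear part attains any $(\xi,\beta)\in\mathcal L$ at $a=\xi+\beta$.

In case (a), the system
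$$\sum_{v\in V_i}(a_v-x_i)=A_i^\top\phi\quad(1\le i\le N),\qquad Ax=b$$
has a unique solution $(x,\phi)$, which is affine in $a$. Every pair $(x,\phi)$ with $Ax=b$ occurs, by taking $a_v=x_i+A_i^\top\phi/n_i$. Choose a box on which $\phi>0$. On this box the system implies the KKT conditions, so $x=x^*$ and $\xi_i=\phi$. Since each $A_i$ is onto, $(A_ix_i-b/N)_i$ ranges over all families with sum zero. ∎

In Appendices B and C, the quantities $\tau$, $\kappa$ and all edge sums refer to $H$ and its groups.

### B. Proof of Theorem 1

It suffices to show $w^\top d\ge K(\tau+\kappa)$.

**Step 1: what a cut determines.** Take two fixed triples with data in $O$ and equal messages on $\delta(S)$. Since $O$ is a box, their splice also has data in $O$. By exactness and Lemma 5, all three triples give elements of $\mathcal L$.

Consequently the two original triples have the same value of $\xi$ on every group split by $S$. They also have the same sum $\beta(S\cap P_j)$ for every $j$.

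**Step 2: passing to differentials.** By exactness and Lemma 1, the fixed-point messages can be chosen as a $C^1$ function $m(a)$ on an open subset of $O$. Shrink this subset until each of the finitely many maps $(m_e)_{e\in\delta(S)}$ has constant rank, and fix a point in it.

For an edge set $F$, let $W_F$ be the span of the differentials, at this point, of all message coordinates on $F$. Then $\dim W_F\le d(F)$. Let $X_j$ be the span of the differentials of the common value of $\xi$ on $P_j$. By Lemma 5, these spaces are independent and $K$-dimensional. Put $X=\bigoplus_jX_j$.

By the constant rank theorem, every direction annihilated by $W_{\delta(S)}$ is tangent to a curve along which the messages on $\delta(S)$ are constant. The quantities in Step 1 are constant along that curve. Hence $W_{\delta(S)}$ contains $X_j$ for each group split by $S$, and it contains the differentials of every $\beta(S\cap P_j)$.

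**Step 3: two rank inequalities.** Define
$$h(F)=\dim(W_F+X)-\dim X.$$
This function is nondecreasing and submodular, with $h(\emptyset)=0$ and $h(\{e\})\le d_e$. Step 2 gives
$$d(\delta(S))\ge\dim W_{\delta(S)}=h(\delta(S))+\dim(W_{\delta(S)}\cap X)\ge h(\delta(S))+K\nu(S).\tag{8}$$

Every component $S$ of $H-F_\theta$ has $\delta(S)\subseteq F_\theta$. So $W_{F_\theta}$ contains the differentials of all sums $\beta(S\cap P_j)$ over these components. By Lemma 5, the only linear relations among them modulo $X$ are that the $c_j(\theta)$ sums belonging to $P_j$ add to zero. Therefore
$$h(F_\theta)\ge K\sum_j(c_j(\theta)-1).\tag{9}$$

**Step 4: adding the two costs.** Order the edges $e_1,e_2,\dots$ by nonincreasing weight, and set
$$\gamma_{e_l}=h(\{e_1,\dots,e_l\})-h(\{e_1,\dots,e_{l-1}\}).$$
Each $F_\theta$ is an initial segment, so $\gamma(F_\theta)=h(F_\theta)$. By (9),
$$w^\top\gamma=\int_0^\infty h(F_\theta)\,d\theta\ge K\tau.$$

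Submodularity gives $\gamma(F)\le h(F)$ for every $F$. Thus $d-\gamma\ge0$, and (8) gives $(d-\gamma)(\delta(S))\ge K\nu(S)$. The vector $(d-\gamma)/K$ is feasible in (1), so $w^\top(d-\gamma)\ge K\kappa$. Adding the two inequalities completes the proof. ∎

### C. Proof of Theorem 2

It suffices to show $w^\top d\ge2K\tau$. Let $\Gamma$ be the linear part of the map from $a\in O$ to the optimal outputs.

**Step 1: linearization.** We construct linear spaces $L_v$ of tuples $(\dot a_v,\dot y_v,(\dot m_e)_{e\ni v})$. A *solution* is a triple $(\dot a,\dot y,\dot m)$ whose restriction to each agent lies in $L_v$. We require that
$$\text{every }\dot a\text{ occurs in a solution, and every solution has }\dot y=\Gamma\dot a.\tag{10}$$

Under (R1), each $U_v$ is a finite union of relatively open polyhedra, because this class is closed under products, intersections and projections. Fixed triples exist for all $a\in O$. Hence, for some choice of one polyhedron per agent, the data of the corresponding fixed triples contain an open subset of $O$. Let $L_v$ be the direction space of the polyhedron chosen for $v$.

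Differences of these triples are solutions, so every $\dot a$ occurs. Adding a small multiple of any solution to one of these triples with data in $O$ gives another such triple. Exactness then yields $\dot y=\Gamma\dot a$.

Under (R2), use Lemma 1 to choose a $C^1$ family of fixed points $s^*(a)$ on an open subset of $O$. Linearize all operations at one member of this family. Define $L_v$ from the linearized program as $U_v$ was defined from the original one. Differentiating the family gives, for each $\dot a$, a solution with $\dot y=\Gamma\dot a$.

It remains to consider a solution with $\dot a=0$. Its state increment $\dot s$ is fixed by the linearized iteration. So the derivative of every $y^t$ with respect to $s^0$ in direction $\dot s$ equals $\dot y$. Condition (R2) gives $\|\dot y\|\le\epsilon_T\|\dot s\|$ for all $T$, whence $\dot y=0$. This proves (10).

By (10) and Lemma 5, the increments $(\dot\xi,\dot\beta)$ of the solutions fill exactly $\mathcal L$.

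**Step 2: a space of messages.** Fix $\theta$, and number the components of $H-F_\theta$ as $S_1,S_2,\dots$. Let $F\subseteq F_\theta$ be the set of edges joining different components, and put $r=K\sum_j(c_j(\theta)-1)$. Let $Z\subseteq\mathbb R^{d(F)}$ consist of the messages on $F$ of the solutions with $\dot\xi=0$.

Suppose that a solution has zero messages on $F$. Keeping it on $S_l$ and replacing it by zero elsewhere gives a solution, so $\dot\beta(S_l\cap P_j)=0$ for all $l,j$. Thus these sums are linear functions of the messages on $F$. Subject to $\dot\xi=0$, they range over a space of dimension $r$. Hence $\dim Z\ge r$.

**Step 3: a space of multipliers.** Let $L^l$ be the space of data, outputs and incident messages that satisfy the relations of all agents in $S_l$. In $\prod_lL^l$, each message on $F$ has two copies. Let $\dot m_e^+$ be the copy in the higher-numbered component and $\dot m_e^-$ the other.

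Choose a vertex in each nonempty set $S_l\cap P_j$, and denote its $\dot\xi$ by $\dot\xi_{lj}$. Take vectors $\alpha_{lj}\in\mathbb R^K$ with $\sum_l\alpha_{lj}=0$ for each $j$. Such families form a space of dimension $r$.

The functional $\sum_{l,j}\langle\alpha_{lj},\dot\xi_{lj}\rangle$ on $\prod_lL^l$ vanishes whenever all pairs of copies agree. It therefore equals $\sum_{e\in F}\langle t_e,\dot m_e^+-\dot m_e^-\rangle$ for some $t$, which can be chosen linearly in $\alpha$. Restricting to one factor gives
$$\sum_j\langle\alpha_{lj},\dot\xi_{lj}\rangle=\sum_{e\in\delta(S_l)}\pm\langle t_e,\dot m_e\rangle\quad\text{on }L^l,\tag{11}$$
with a plus sign when $S_l$ is the higher-numbered end of $e$.

The values of $\dot\xi$ on different groups can be prescribed independently. So $t=0$ in (11) forces $\alpha=0$. The vectors $t$ thus form a space $Z'\subseteq\mathbb R^{d(F)}$ of dimension $r$.

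**Step 4: orthogonality.** Let $\dot m\in Z$ and $t\in Z'$. The left side of (11) is then zero. Multiplying (11) by $l$ and summing over $l$ gives
$$\sum_{e\in F}(l_e^+-l_e^-)\langle t_e,\dot m_e\rangle=0,$$
where $l_e^+>l_e^-$ are the numbers of the components joined by $e$. So $Z$ and $Z'$ are orthogonal for a positive definite inner product, and $d(F_\theta)\ge d(F)\ge2r$. Integrating over $\theta$ gives $w^\top d\ge2K\tau$. ∎

### D. Proof of Lemma 3

On the cone $\mathcal K=\{z:\phi\ge0\}$, equation (3) gives
$$\Phi(z)=\sum_i\sum_{v\in V_i}\Big(\big[f_v^\diamond(p_v)-\langle p_v,\breve x_i\rangle\big]+\big[g_v^\diamond(\mu_v)-\langle\mu_v,\breve x_i\rangle\big]\Big)+\phi^\top(b-A\breve x).$$
The first bracket equals $\sup_x\{\langle p_v,x-\breve x_i\rangle-f_v(x)\}$. It depends only on the projection of $p_v$ onto the direction space of $\operatorname{dom}f_v$. It is coercive in that projection, since $f_v$ is bounded on a relative ball around $\breve x_i$. The same holds for the second bracket, and the last term is nonnegative.

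Let the linear map $\Pi$ list all these projections and the last term. Then $\Phi=\Psi\circ\Pi$ on $\mathcal K$, where $\Psi$ is proper, lower semicontinuous and coercive on the closed polyhedral cone $\Pi\mathcal K$. So a minimizer $z^*$ exists.

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. Every point of $\{z'\in\mathcal K:\Pi z'=\Pi z^*\}$ is a minimizer. Hence $\operatorname{dist}(z,\arg\min\Phi)\le C'\|\Pi z-\Pi z^*\|$ on $\mathcal K$, and the right side is bounded on sublevel sets.

By (4), optimality of $z^*$ says that its outputs agree within clusters, that $\mu_v^*\in\partial g_v(y_v^*)$, and that feasibility and complementary slackness hold. Together with (3), these are the KKT conditions of (P). So $y_v^*=x_i^*$.

Finally, $-\nabla P(z^*)\in\partial Q(z^*)$ gives
$$\Phi(z)-\Phi^*\ge\sum_v\big(f_v^\diamond(p_v)-f_v^\diamond(p_v^*)-\langle y_v^*,p_v-p_v^*\rangle\big)\ge\tfrac12\sum_v\|y_v-y_v^*\|^2,$$
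because each $f_v^\diamond$ is convex with a $1$-Lipschitz gradient. ∎

### E. Proof of Lemma 4

Assume that $H$ has at least two vertices, since otherwise the claim is trivial. The linear program
$$\min\{w^\top\zeta:\ \zeta\ge0,\ \zeta(\delta(S))\ge1\ \text{ for all nonempty proper }S\}$$
has value $\mathrm{hk}(H)/2$ and a rational optimal solution $\zeta$. Choose an integer $\lambda\ge1$ with $\lambda\zeta$ integral, and replace each edge $e$ by $\lambda\zeta_e$ copies. The resulting multigraph $H'$ is $\lambda$-edge-connected. Let $\ell\ge\lambda$ be its number of edges.

**A test for $\lambda$ coordinates.** Deleting fewer than $\lambda$ edges leaves $H'$ connected, and hence leaves its line graph connected. If $\ell>\lambda$, Lemma 2 gives vectors $o_e\in\mathbb R^{\ell-\lambda}$ such that disjoint edges have orthogonal vectors and any $\ell-\lambda$ vectors are independent. If $\ell=\lambda$, put $o_e=0$.

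The space $\{m\in\mathbb R^\ell:\sum_em_eo_e=0\}$ has dimension $\lambda$, and each nonzero member has fewer than $\lambda$ zero entries. Write it as $\{(\langle r_e,x\rangle)_e:x\in\mathbb R^\lambda\}$. Then any $\lambda$ of the vectors $r_e$ span $\mathbb R^\lambda$.

Suppose that the vertices hold $x_v\in\mathbb R^\lambda$. Orient $H'$ arbitrarily, and let the tail $v$ of each edge $e$ send $m_e=\langle r_e,x_v\rangle$. This costs $\lambda\,\mathrm{hk}(H)/2$. Define
$$q=\Big\|\sum_em_eo_e\Big\|^2+\sum_v\sum_{e\ni v}(m_e-\langle r_e,x_v\rangle)^2.$$
Every nonzero term in the expansion of the first square involves edges with a common endpoint. Assigning each term to such an endpoint writes $q=\sum_vq_v$, where vertex $v$ can compute $q_v$.

At consensus, $q=0$. Conversely, if $q=0$, then $m_e=\langle r_e,x\rangle$ for some $x$. Also $\langle r_e,x_v-x\rangle=0$ on the at least $\lambda$ edges at $v$, so $x_v=x$ for all $v$.

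Thus $q$ and $D=\sum_{\{v,v'\}\in\mathcal T}\|x_v-x_{v'}\|^2$ are positive semidefinite quadratic forms with the same kernel. It follows that $\eta_1D\le q\le\eta_2D$ for constants $0<\eta_1\le\eta_2$.

**Selecting a block.** Cut the $K$ coordinates into $\lceil K/\lambda\rceil$ segments of length $\lambda$, padding with zeros. Group the segments as evenly as possible into $\min\{k,\lceil K/\lambda\rceil\}$ blocks. Each block has at most $K/k+\lambda$ coordinates.

Send the messages above for every segment, at cost at most $(K+\lambda)\mathrm{hk}(H)/2$. Let $q_I$ be the sum of $q$ over the segments of block $I$.

Now split the list of blocks into two nearly equal parts. Accumulate the sum of $q_I$ over each part along $\mathcal T$. The root announces the part with the larger average per block, and the procedure is repeated on that part. Each repetition uses three numbers per tree edge.

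After at most $\lceil\log_2K\rceil$ repetitions, one block $I$ remains, and $q_I\ge\frac1k\sum_{I'}q_{I'}$. This gives (6) with $\eta=\eta_1/\eta_2$. One more sum gives the root $q_I$, which is zero exactly when all the vectors agree. ∎

### F. Proof of Theorem 3

**Cost.** Pad block messages to a fixed length, so that the algorithm fits Definition 1.

Inside cluster $i$, Step 1 costs $M\,\mathrm{mst}(G_i)$. By Lemma 4, Step 3 costs $\frac M2\mathrm{hk}(G_i)+O(M/k+\log2M)$. Between clusters, the sum in Step 4 costs $B\,\mathrm{mst}(G_0)$. The rest of Steps 4 and 5 costs $\frac B2\mathrm{hk}(G_0)+O(B/k+\log2B)$.

Only $O(B)$ numbers pass between clusters. They need relaying inside cluster $i$ only if $\chi_i=1$.

**Agreement of the copies.** A block on which the $\phi_i$ agree stays in agreement. While any disagreement remains, (6) selects a block with disagreement, and Step 5 removes it. So the copies agree after $k$ iterations. At that time $\phi\ge0$ and $\mu_v\in\operatorname{dom}g_v^\diamond$, so $\Phi(z^k)<\infty$. By Lemma 3, $R$ is finite.

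**Descent.** Partition $z$ into the following parts: each $\mu_v$; each block of $\phi$; and, for each cluster and block $I$, the family $(u_v[I])$ over its nonroot agents. The function $Q$ is separable over these parts. For a part $j$, put
$$\Delta_j=Q_j(z_j)-\min_{z_j'}\Big\{\langle\nabla_jP(z),z_j'-z_j\rangle+\tfrac1{2c}\|z_j'-z_j\|^2+Q_j(z_j')\Big\}\ge0.$$
Once the copies agree, each iteration replaces the selected parts by the corresponding minimizers.

All parts $\mu_v$ are selected. For a part $(u_v[I])$, equation (4) gives $\Delta_j=cD_I/2$, so (6) applies. The selected block of $\phi$ has the largest $\Delta_j$ among at most $k$ blocks. Let $\eta$ be the smallest constant from Lemma 4 over the clusters. Since $c\le1/L$, the descent lemma gives, for $t\ge k$,
$$\Phi(z^{t+1})\le\Phi(z^t)-\sum_{j\text{ selected}}\Delta_j\le\Phi(z^t)-\frac\eta k\sum_j\Delta_j.$$

Put $\varepsilon_t=\Phi(z^t)-\Phi^*$. Using convexity, and then restricting $z'$ to the segment from $z^t$ to a nearest minimizer, we get
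$$\sum_j\Delta_j\ge\Phi(z^t)-\min_{z'}\Big\{\Phi(z')+\tfrac1{2c}\|z'-z^t\|^2\Big\}\ge\max_{0\le s\le1}\Big(s\varepsilon_t-\frac{s^2R^2}{2c}\Big)=\frac{c\,\varepsilon_t^2}{2R^2}.$$
The last equality uses $c\varepsilon_t\le R^2$; the case $R=0$ is trivial. As long as $\varepsilon_{t+1}>0$, it follows that
$$\frac1{\varepsilon_{t+1}}\ge\frac1{\varepsilon_t}+\frac{\eta c}{2kR^2}.$$
Summing and applying (5) proves (7).

A minimizer of $\Phi$ with equal copies of $\phi$ is a fixed point. Every fixed point has optimal outputs by (7). So the method is exact. ∎

### G. Proof of Corollary 1

The upper bounds follow from Theorem 3 with $k=\max\{M,B\}$ and from Remark 3. In (i), the rank condition implies $B\le M$ and the solvability of $Ax<b$. The lower bounds in (iii) are case (a) of Theorems 1 and 2.

For the remaining lower bounds, note that exactness and regularity do not involve the weights. Theorems 1 and 2 therefore apply to a given method with any nonnegative weights.

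**Part (i).** Fix $i$ and set all weights outside $E_i$ to zero. A simple path between two agents of $V_i$ cannot leave the cluster, because the cluster has at most one gateway. Hence $\tau\ge\mathrm{mst}(G_i)$.

Each cut of $G_i$ has a side without a gateway, and this side defines the same cut in $G$. Hence $\kappa\ge\mathrm{hk}(G_i)/2$. Case (b) of the two theorems gives $\mathcal C_i\ge M\rho(G_i)$, and $\mathcal C_i\ge2M\,\mathrm{mst}(G_i)$ for regular methods. Sum over $i$ and add case (a).

**Part (ii).** It suffices to show $\tau\ge\sum_i\mathrm{mst}(G_i)$ and $\kappa\ge\frac12\sum_i\mathrm{hk}(G_i)$.

With unit weights and Hamiltonian clusters, $\tau=n-N$. Summing the constraints for single vertices gives $\kappa\ge n/2$. These are the required inequalities.

Under the other hypothesis, every link leaving $V_i$ belongs to $F_\theta$ for $\theta<\mathrm{mst}(G_i)$. For such $\theta$, $c_i(\theta)$ is the number of components of $G_i-F_\theta$. For larger $\theta$ that graph is connected. Thus $\tau=\sum_i\mathrm{mst}(G_i)$.

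If $\zeta$ is feasible in (1), it gives every cut of $G_i$ a total of at least $1-\zeta(\delta(V_i))$. Therefore
$$\sum_{e\in E_i}w_e\zeta_e\ge\tfrac12\mathrm{hk}(G_i)\big(1-\zeta(\delta(V_i))\big).$$
The hypothesis on the weights gives
$$\sum_{e\in E_0}w_e\zeta_e\ge\sum_i\tfrac12\mathrm{hk}(G_i)\,\zeta(\delta(V_i)).$$
Adding these inequalities yields $\kappa\ge\frac12\sum_i\mathrm{hk}(G_i)$. ∎
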